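# The First Action in Gaussian Process Tree Search: a Plateau and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner searches a tree of action sequences in order to choose one action. We ask how this choice improves with the number of simulations $T$, under the Gaussian Process prior for discounted MDPs of Dorard and Shawe-Taylor. With $B$ actions and a large effective horizon $H=1/(1-\gamma)$, it soon stops improving. The optimal Bayesian regret settles on a positive constant, which is reached by a shallow lookahead rule based on the derivative martingale. Adaptive search adds nothing until $\log T$ is close to
$$(H\log B)^{1/3}\Big[\big(\tfrac14\log H\big)^{2/3}+2.338\ldots\Big].$$
We give a necessary and sufficient condition on $T$ for the regret to vanish. Below the threshold, each action value contains a Gumbel term that is independent of everything the planner has seen. The lower bounds allow exact observation of all intermediate rewards, while the algorithms use only noisy total returns.

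## 1 Introduction

We first recall the planning problem and what is known about searching random trees. We then state our results.

### 1.1 Context

**Planning with a Gaussian Process prior.** Dorard and Shawe-Taylor (2010) model the intermediate rewards of a deterministic MDP as independent standard Gaussians. The returns of two paths that share their first $h$ actions then have covariance $(1-\gamma^{2h})/(1-\gamma^2)$. For their algorithm GPTS they report a simple regret in $\tilde O(T^{-\log_B(1/\gamma)})$. This is also the worst-case rate of OLOP when $\gamma^2B>1$ (Bubeck and Munos, 2010). To halve such a bound, one must multiply $T$ by a factor exponential in $H$.

**Measure of performance.** The GPTS bound concerns a whole path, but an agent that replans executes only the first action. Dorard and Shawe-Taylor suggest returning the root action with the best estimated long-term reward, and note that they have no bound for this. We ask what any planner can achieve for that decision under their prior. Does it get steadily better as the search grows?

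### 1.2 Search in random trees

**Algorithms.** The cost of finding a good path in a random tree was studied by Karp and Pearl (1983), Aldous (1992) and Pemantle (2009). Addario-Berry and Maillard (2020) found, to first order, the best value that can be reached efficiently in a Gaussian tree with depth-dependent variances.

The closest work is that of Legrand and Maillard (2024). They show that beam search in a tree of depth $H$ has a transition when the logarithm of its width is of order $H^{1/3}$, and they compute its output there up to $o(H^{1/3})$. Root actions differ in value by only $O(1)$, so this precision does not decide between them. Moreover, a lower bound for finding a path does not carry over to our problem, since one might identify the best action without finding the best path. Greshler et al. (2024) give Bayesian upper bounds on the root-action regret of Thompson sampling.

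**Extreme values.** The optimal return is the maximum of a discounted branching random walk (Athreya, 1985). Without discounting, the centred maximum converges to a Gumbel variable shifted by the logarithm of the derivative martingale (Lalley and Sellke, 1987; Aïdékon, 2013). Maillard and Zeitouni (2016) proved such a limit for branching Brownian motion with decreasing variance. There the first zero of the Airy function enters the centring (see also Mallein, 2015).

These arguments condition on a few initial levels. We need to condition on a stretched-exponential number of adaptively chosen paths of any length.

### 1.3 The first action under the Gaussian Process prior

**Assumptions.** Fix $B\ge2$. Nodes are words over $\{1,\dots,B\}$, and the non-root nodes carry independent rewards $\xi_v\sim\mathcal N(0,1)$. If $v$ has depth $|v|=k$ and $v_1,\dots,v_k=v$ are the nodes leading to it, its return is $S_v=\sum_{j\le k}\gamma^{j-1}\xi_{v_j}$. Let $Q_i$ be the best return of an infinite path that starts with action $i$, and let $V=\max_iQ_i$.

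A planner makes at most $T$ adaptive, possibly randomised queries and outputs an action $\hat\imath$. Its regret is $r=\mathbb E[V-Q_{\hat\imath}]$, and $r^*$ is the infimum of $r$ over planners. We consider two kinds of feedback.

- *Return feedback*, as in GPTS. The planner fixes a depth $D$. A query is a node $v$ of depth $D$, and the answer is $S_v$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ fixed.
- *Full feedback.* A query is a node of any depth. The answer is the exact list of rewards on the path to it.

Full feedback can simulate return feedback.

**Main results.** Put $\theta=\sqrt{2\log B}$ and $\Sigma_v=\sum_{j\le|v|}(\xi_{v_j}-\theta)$. The derivative martingale limits
$$Z_i=\lim_{k\to\infty}\sum_{|v|=k,\ v_1=i}(-\Sigma_v)e^{\theta\Sigma_v},\qquad Z=\sum_iZ_i,$$
are almost surely positive and do not depend on $\gamma$. Let $-\lambda=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. We write the budget as $T=T_s$, where
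$$\boxed{\ \log T_s=(H\log B)^{1/3}\Big[\big(\tfrac14\log H+s\big)^{2/3}+\lambda\Big]\ }$$
and $s\ge-\frac14\log H$. For smaller budgets we set $s=-\infty$.

**Theorem 1.** *Let $H\to\infty$ and $T\to\infty$. The following hold under either kind of feedback.*

*(a) If $s\to-\infty$, then*
$$\boxed{\ r^*\to L_B=\frac1\theta\,\mathbb E\log\frac{Z}{\max_iZ_i}>0.\ }$$

*(b) We have $r^*\to0$ if and only if $s\to+\infty$.*

Thus $\log\log H$ queries and $\exp(H^{1/3})$ queries give the same limiting regret. The next theorem explains why.

**Theorem 2.** *Let $H\to\infty$, and consider planners with full feedback. Suppose either that $s\to-\infty$, or that all queries have depth $o(H)$. Then, possibly on a larger probability space, there are independent standard Gumbel variables $G_1,\dots,G_B$, independent of the planner's observations and output, such that*
$$\boxed{\ \theta(Q_i-\mathbb EV)-\log(c_BZ_i)-G_i\to0\quad\text{in }L^2.\ }$$
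*Here $c_B>0$ depends only on $B$. Moreover,*
$$r=\tfrac1\theta\,\mathbb E\log(Z/Z_{\hat\imath})+o(1),\qquad \mathbb P(Q_{\hat\imath}=V)=\mathbb E[Z_{\hat\imath}/Z]+o(1),$$
*and every estimate of $Q_i$ has mean squared error at least $\pi^2/(12\log B)-o(1)$.*

### 1.4 Outline of this paper

Section 2 describes the algorithms and the results that we quote. Section 3 analyses the distribution of $V$. Section 4 determines when the optimal path first enters a subtree too rare to be found. Section 5 proves the two theorems, and Section 6 discusses them.

## 2 The algorithms

In this section we fix notations and give one algorithm for each side of the threshold.

### 2.1 Basic notations

Subtracting a constant from all rewards changes no regret. **From now on $\xi_v\sim\mathcal N(-\theta,1)$**, so that $\Sigma_v$ is the undiscounted sum of the rewards leading to $v$.

Let $V_v$ be the optimal return of the subtree below $v$, with discounting restarted at $v$. Then
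$$Q_v=\xi_v+\gamma V_v,\qquad V_v=\max_iQ_{vi}.$$
The largest absolute reward at depth $k$ is $O(\sqrt k)$ in $L^2$. Hence returns converge uniformly over paths, and optimal paths exist. They are almost surely unique.

We write $\delta=1/H$, $\ell=\log H$, $m=\mathbb EV$ and $u(z)=\mathbb P(V>z)$. The variable $Q=Q_1$ has distribution function $F$ and density $q$, and $V$ has density $\rho=BF^{B-1}q$. Note that $1-F\le u\le B(1-F)$. The first $k$ levels generate the σ-field $\mathcal F_k$.

Throughout, $H$ is large. Positive constants $c,C$ depend only on $B$ and $\sigma$, and $\asymp$ means equality up to such constants.

### 2.2 Description of the algorithms

**The shallow rule.** Fix a depth $k$ and estimate each $S_v$ with $|v|=k$ by an average $\hat S_v$ of repeated queries. Return the action $i$ that maximises $\sum_{|v|=k,\,v_1=i}(-\hat S_v)e^{\theta\hat S_v}$.

**The deep search.** This is a beam search. As in Addario-Berry and Maillard (2020, Section 4), it evaluates inner nodes by averaging leaves. Let $j=\lceil\log_BH\rceil$. The parameters are a width $K$ and a depth $D$ divisible by $j+1$. Each query is repeated $\lceil1+\sigma^2H\gamma^{-2D}\rceil$ times and the answers are averaged.

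1. Start with the root as the beam.
2. For each positive multiple $k<D$ of $j+1$, in increasing order:
   - take as candidates all descendants of the beam at depth $k$;
   - score a candidate $v$ by the mean return of the $B^j$ depth-$D$ nodes $v\,1\,x\,1\cdots1$, where $x$ ranges over the words of length $j$;
   - keep the $K$ best candidates, or all of them if there are fewer.
3. Query each descendant $v$ of the beam at depth $D$, obtaining $\hat S_v$.
4. For each action $i$ represented among these nodes, compute $\hat Q_i=\mathbb E'\max_{v:\,v_1=i}(\hat S_v+\gamma^DV'_v)$. The expectation is over independent copies $V_v'$ of $V$, and needs no queries.
5. Return the action with the largest $\hat Q_i$.

### 2.3 Theoretical background

**Log-concavity.** Log-concave laws on $\mathbb R$ are closed under convolution and weak limits, and their distribution and survival functions are log-concave (Prékopa, 1973; Borell, 1974). If $X$ is log-concave, then $\mathbb P(X\ge\mathbb EX)\ge1/e$, and $X-\mathbb EX$ has exponential tails on the scale $\mathbb E|X-\mathbb EX|$ (see Lovász and Vempala, 2007). Its Poincaré constant is at most $12\operatorname{Var}X$ (Bobkov, 1999). By tensorisation, for independent copies $X_j$ and constants $a_j$,
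$$\operatorname{Var}\max_j(a_j+X_j)\le12\operatorname{Var}X.\tag{1}$$

**The derivative martingale.** The limits $Z_i$ exist and are positive (Biggins and Kyprianou, 2004). For each $k$ they satisfy
$$Z_i=\sum_{|v|=k,\ v_1=i}e^{\theta\Sigma_v}Z^v,\tag{2}$$
where $Z^v$ is the copy of $Z$ built from the subtree below $v$.

Suppose that a real variable $W$ has the law of $\max_i(\xi_i+W_i)$, where the $W_i$ are copies of $W$ and all variables are independent. Then, for some $c>0$,
$$\mathbb P(W\le z)=\mathbb E\exp(-cZe^{-\theta z}).\tag{3}$$
This is the boundary case of the fixed-point theorem for the smoothing transform, applied to $e^{-\theta W}$ (Alsmeyer, Biggins and Meiners, 2012; Alsmeyer and Mallein, 2019, Theorem 1.3).

**Unvisited nodes.** A node is *visited* if it is the root or lies on a queried path. We use two elementary facts, of the kind used by Pemantle (2009).

- Given the observations, the rewards of unvisited nodes are independent and have their prior law.
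- The event that $v$ is visited is independent of the rewards strictly below $v$, because none of them is seen before the first visit.

At most $T$ nodes are visited at each depth. Therefore
$$\mathbb P(\text{some visited }v\text{ with }1\le|v|\le n\text{ has }V_v>b)\le nT\,u(b).\tag{4}$$

## 3 Distribution of the optimal value

We show that $V$ has bounded fluctuations, determine its right tail, and identify its limit law.

### 3.1 Log-concavity and tightness

The maps $V\mapsto\xi+\gamma V$ and $q\mapsto BF^{B-1}q$ preserve log-concavity. By induction on the depth and passage to the limit, $\rho$ and $q$ are log-concave. They are also smooth and positive.

The return of an infinite path $(x_k)$ equals $\sum_k\delta\gamma^{k-1}\Sigma_{x_k}$. Since $\sum_{|v|=k}\mathbb Ee^{\theta\Sigma_v}=1$, Jensen's inequality gives $\mathbb E\max_{|v|=k}\Sigma_v\le0$. Hence $m\le0$. The argument of Dekking and Host (1991) now gives
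$$\theta\ge\theta+\delta m=m-\mathbb EQ\ge\tfrac12\mathbb E|Q_1-Q_2|\ge\tfrac\gamma2\mathbb E|V-m|.$$
By log-concavity,
$$\mathbb P(|V-m|>y)\le Ce^{-cy}.\tag{5}$$

### 3.2 The right tail

Put $\nu=(1-\gamma^2)/2$ and $w=(2\theta H\nu^2)^{-1/3}$. Then $\theta w=(H\log B)^{1/3}(1+O(\delta))$.

**Lemma 3.** *We have $m=-\lambda w+O(\ell)$, and*
$$\boxed{\ \log u(z)=-\theta(z+\lambda w)+O(\ell^2)\quad\text{for }-\lambda w\le z\le2w\ell.\ }\tag{6}$$
*The hazard rates $\rho/u$ and $q/(1-F)$ are at most $\theta+o(1)$ on $(-\infty,w\ell]$. On $I=[-2w,w\ell]$ we have, for some number $\kappa_H>0$,*
$$\rho(z)\asymp q(z)\asymp u(z)\asymp\kappa_He^{-\theta z}\mathrm{Ai}(z/w).\tag{7}$$

**Proof.** We turn the Bellman equation into a differential equation by averaging over one time step.

*Preliminary result: an exact equation.* Let $\alpha=\log(1/\gamma)$, and let $P_t$ be the semigroup of the diffusion
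$$dX_t=\alpha(X_t+\theta H)\,dt+\sqrt{\alpha/\nu}\,d\beta_t,$$
where $\beta$ is a Brownian motion. Started from $z$, the variable $X_1$ has the law of $(z-\xi)/\gamma$. So $P_1u=1-F$. Let $\mathcal L$ be the generator plus $\log B$, and put $\bar u=\int_0^1B^tP_tu\,dt$. This function is decreasing, and
$$\mathcal L\bar u=BP_1u-u=:N,\qquad0\le N\le B^2u^2.$$

Let $\omega(z)=\exp(-\nu\theta Hz-\nu z^2/2)$. For $|z|\le3w\ell$ we have $\omega=e^{-\theta z+o(1)}$ and $\omega'/\omega=-\theta+o(1)$. Differentiation gives, for any smooth $\eta$,
$$\mathcal L(\omega\eta)=\frac{\alpha}{2\nu}\,\omega\Big(\eta''-\big[\nu^2(z+\theta H)^2+\nu-\theta^2\nu/\alpha\big]\eta\Big).\tag{8}$$
The square bracket is $O(\delta)$ at $z=0$. It therefore equals $(z-z_0)/w^3+\nu^2z^2$ with $z_0=O(1)$. Thus $\psi=\bar u/\omega$ satisfies
$$\psi''=\Big(\frac{z-z_0}{w^3}+\varepsilon\Big)\psi,\qquad\varepsilon=\nu^2z^2+\frac{2\nu N}{\alpha\bar u}\ge0.$$

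For decreasing $g\ge0$ we have $P_tg(z)\ge g(z)\mathbb P_z(X_t\le z)$. For $t\le1$, the last probability is at least the standard Gaussian tail at $C\sqrt t(1+\delta|z|)$. Taking $g=u$ gives $\bar u\ge cu/(1+\delta|z|)^2$, and hence
$$\varepsilon\le C\delta^2z^2+Cu.$$
Taking $g=P_tu$ gives $u\ge P_{1-t}P_tu\ge cP_tu$ for $|z|\le H$. So $\bar u\asymp u$ there.

*Comparison with the Airy function.* Let $A(z)=\mathrm{Ai}((z-z_0)/w)$, whose largest zero is $a=z_0-\lambda w$. On $(a,\infty)$, the ratio $\kappa=\psi/A$ satisfies $(A^2\kappa')'=\varepsilon A^2\kappa$.

We check that $A^2\kappa'=\psi'A-\psi A'$ vanishes at $+\infty$. The function $P_tu$ is the survival function of
$$e^{-\alpha t}(V+\theta H)-\theta H+\zeta\sqrt{(1-e^{-2\alpha t})/(2\nu)},$$
with $\zeta$ an independent standard Gaussian. This variable has nonpositive mean, and it is the supremum of a Gaussian process of variance $1/(2\nu)$. Gaussian concentration gives $P_tu(z)\le e^{-\nu z^2}$ for $z\ge0$, so $\psi\to0$. As $\psi$ is eventually convex, $\psi'\to0$ too.

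It follows that $\kappa$ is decreasing, and then that
$$0\le-\frac{\kappa'(z)}{\kappa(z)}\le A(z)^{-2}\int_z^\infty\varepsilon A^2 .$$
We have $A(z)\asymp(z-a)/w$ on $[a,0]$, and $A(y)\le CA(z)e^{-c(y-z)/w}$ for $y\ge z\ge0$. Together with (5), these give a constant $C_0$ such that
$$0\le-\frac{\kappa'(z)}{\kappa(z)}\le\frac C{w(z-a)^2}+\frac{C\ell^2}H\quad\text{if }\ \max\Big(a+\frac1{2\theta},\,m+C_0\ell\Big)\le z\le2w\ell.\tag{9}$$

*Location of $m$.* If $m\ge a+1$, the monotonicity of $\kappa$ gives
$$c\le\frac{\bar u(m)}{\bar u(a+1)}\le\frac{\omega(m)A(m)}{\omega(a+1)A(a+1)}\le C(m-a)e^{-\theta(m-a)}.$$
So $m\le a+C$. If $m<a-C_0\ell$, then (9) applies at $z=a+1/(2\theta)$. At that point
$$\bar u'/\bar u=\omega'/\omega+A'/A+\kappa'/\kappa=-\theta+2\theta+o(1)>0,$$
which is impossible. Hence $m=a+O(\ell)$.

*Conclusion.* Put $z_1=a+2C_0\ell$ and $\kappa_H=\kappa(z_1)$. By (9), $\kappa=(1+o(1))\kappa_H$ on $[z_1,2w\ell]$. On this interval $|\log A|\le C\ell^{3/2}$. Also,
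$$1\ge u(z_1)\ge\mathbb P(V\ge m)\,\mathbb P(\xi>z_1-\gamma m)\ge e^{-C\ell^2}.$$
This proves (6), which then holds for $1-F$ as well. Both $\log u$ and $\log(1-F)$ are concave. Comparing their slopes with chords of length $w/4$ shows that the hazard rates are $\theta+O(\ell^2/w)$ on $I$. Since they are increasing, the remaining claims follow. ∎

### 3.3 The limit law

By (5), the variables $V-m$ are tight and have bounded moments of every order. Since $\delta m\to0$, any subsequential limit $W$ has the law of $\max_i(\xi_i+W_i)$. By (3), $\theta W$ has the law of $\log(cZ)+G$, where $G$ is an independent standard Gumbel variable. In particular $\log Z\in L^2$. The condition $\mathbb EW=0$ fixes $c=c_B$ through
$$\mathbb E\log(c_BZ)+\mathbb EG=0.\tag{10}$$
Thus $V-m\to W$ in law, and in $L^2$ under the quantile coupling.

Now fix $k\ge1$, and put $Y_i=\theta(Q_i-m)$. We have
$$Q_i-m=\max_{|v|=k,\,v_1=i}\big(S_v+\gamma^k(V_v-m)\big)-(1-\gamma^k)m.$$
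Couple each $V_v-m$ with a copy $W_v$ of $W$. The right side then differs from $\max_v(\Sigma_v+W_v)$ by $o(1)$ in $L^2$. By (2) and (3), given $\mathcal F_k$, this last maximum has the law of $\theta^{-1}(\log(c_BZ_i)+G)$. Therefore
$$\mathbb E[Y_i\mid\mathcal F_k]\to\mathbb E[\log(c_BZ_i)\mid\mathcal F_k]+\mathbb EG\ \text{ in }L^2,\qquad\mathbb E\operatorname{Var}(Y_i\mid\mathcal F_k)\to\frac{\pi^2}6+\epsilon_k.\tag{11}$$
Here $\epsilon_k=\mathbb E\operatorname{Var}(\log Z_i\mid\mathcal F_k)$, which tends to $0$ as $k\to\infty$.

**Lemma 4.** *Let $\Lambda=-\log F$ and fix $R>0$. For large $H$, we have $-\Lambda'(z)\le\theta(1+1/R)\Lambda(z)$ whenever $\Lambda(z)\le e^R$ and $z\le w\ell$.*

**Proof.** Since $\Lambda\ge1-F$, Lemma 3 gives $-\Lambda'/\Lambda\le(\theta+o(1))/F$. This suffices once $z-m$ exceeds a constant depending on $R$. By tightness, the remaining values of $z-m$ lie in a fixed compact interval.

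The convex functions $\Lambda(m+\cdot)$ converge to the smooth positive function $\Lambda_\infty(z)=-\log\mathbb E\exp(-c_BZ_1e^{-\theta z})$. Their derivatives therefore converge locally uniformly. Finally, $-\Lambda_\infty'\le\theta\Lambda_\infty$, because $y\mapsto-\log\mathbb Ee^{-yZ_1}$ is concave and vanishes at $0$. ∎

## 4 Values along the optimal path

Let $x^*_k$ be the node of depth $k$ on the optimal path, and let $V_k^*=V_{x_k^*}$. For $|s|\le\ell/8$, define
$$b_s=w(\ell/4+s)^{2/3},\qquad\tau_s=\min\{k:V_k^*>b_s\}.$$
By (6) and the definition of $T_s$,
$$u(b_s)=T_s^{-1}e^{O(\ell^2)},\qquad\log T_{s+1}-\log T_s\ge cH^{1/3}\ell^{-1/3}.\tag{12}$$
So (4) shows that a planner with budget $T_{s-1}$ is unlikely to follow the optimal path as far as $\tau_s$. We now compare $\tau_s$ with the horizon.

**Lemma 5.** *Uniformly for $|s|\le\ell/8$ and $1\le n\le H^2$,*
$$\boxed{\ \mathbb P(\tau_s\ge n)\le C\frac Hne^{4s/3}+o(1),\qquad\mathbb P(\tau_s\le n)\le Ce^{3n/H}e^{-4s/3}+o(1).\ }$$

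### 4.1 A Markov chain

The optimal child is determined by $Q_1,\dots,Q_B$. Given these, its reward and subtree are conditioned only on their own $Q$. It follows that $(V_k^*)$ is a Markov chain with kernel
$$\Pi(z,dy)=\varphi(z-\gamma y+\theta)\rho(y)\,dy/q(z),$$
where $\varphi$ is the standard Gaussian density. This kernel has monotone likelihood ratio, so it is stochastically increasing in $z$. Completing the square gives
$$\int e^{t(y-z)}\,\Pi(z,dy)=\exp\Big(\frac t\gamma(\theta+\delta z)+\frac{t^2}{2\gamma^2}\Big)\frac{q(z+t/\gamma)}{q(z)}.\tag{13}$$

The function $h=-q'/q$ is increasing. By (13), a step from $z$ has mean $(\theta+\delta z-h(z))/\gamma$, and it is sub-Gaussian with variance proxy $\gamma^{-2}$. Applying (7) to chords of $\log q$ gives
$$|h-\theta|\le C/w\ \text{ on }[-w,3w],\qquad h=\theta+o(1)\ \text{ on }[-3w/2,\,w\ell/2].\tag{14}$$
Consequently, if $z'\in[-3w/2,w\ell/2]$, $z\le z'$ and $y\ge1$, then
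$$\Pi(z,[z'+y,\infty))\le e^{-y^2/3}.\tag{15}$$

We also have
$$\mathbb P(V_k^*\le z)\le\mathbb P(V\le z).\tag{16}$$
Indeed, given all rewards not strictly below $v$, the event $x_k^*=v$ is increasing in $V_v$. So it is negatively correlated with $V_v\le z$, and we sum over $v$.

### 4.2 Proof of Lemma 5

**A test function.** Write $b=b_s$. Let $\Phi=0$ on $(-\infty,-w]$, and to the right of $-w$ let
$$\Phi(z)=w^{-2}\int_{-w}^z\psi(y)^{-2}\int_{-w}^y\psi(y')^2\,dy'\,dy.$$
On $I$ we have $\psi\asymp\kappa_H\mathrm{Ai}(\cdot/w)$. Since $\mathrm{Ai}(y)^{-2}\sim4\pi\sqrt y\,e^{4y^{3/2}/3}$ as $y\to\infty$,
$$\Phi\asymp H^{1/3}e^{4s/3}\quad\text{on }[b,b+\ell+1].$$

Let $\chi$ be $\bar u\Phi$ multiplied by a smooth cutoff that equals $1$ up to $b+\ell$ and $0$ beyond $b+\ell+1$. By (8),
$$\mathcal L\chi=N\Phi+\frac{\alpha}{2\nu}\,\bar u\,\psi^{-2}(\psi^2\Phi')'\asymp w^{-2}\rho\quad\text{on }(-w,b+\ell).$$
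The term $N\Phi$ is negligible because $u\le e^{-cw}$ on $I$. On the cutoff interval $|\mathcal L\chi|\le CH\rho$, and elsewhere $\mathcal L\chi=0$.

Put $g_1=\chi/\rho$. Then $0\le g_1\le C\Phi(b)$, and $g_1\ge c\Phi(b)$ on $[b,b+\ell]$. The function $\chi$ is $C^1$, piecewise $C^2$ and compactly supported. Dynkin's formula gives
$$\Pi g_1=\frac{F^{B-1}}\gamma\,\frac{BP_1\chi}\rho=\frac{F^{B-1}}\gamma\Big(g_1+\frac1\rho\int_0^1B^tP_t\mathcal L\chi\,dt\Big).$$

On $I$ the prefactor lies in $[1,1+2\delta]$, and $|\log\rho(y)-\log\rho(z)|\le C+2\theta|y-z|$. A $P_t$-step from a point of $I$ is Gaussian with bounded mean and variance. For $z\in[-3w/2,b]$, the cutoff interval therefore contributes only $O(He^{-c\ell^2})$. For $z<-3w/2$ we have $g_1(z)=0$, and $\Pi g_1(z)\le H^{-2}$ by (15). Altogether,
$$\Pi g_1\le(1+2\delta)g_1+Cw^{-2}\quad\text{on }(-\infty,b],\tag{17}$$
$$\Pi g_1-g_1\ge cw^{-2}\ \text{ on }[0,b],\qquad\Pi g_1-g_1\ge-H^{-2}\ \text{ on }(-\infty,0].\tag{18}$$

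**Early hitting.** By (5) and Lemma 3, $\mathbb Eg_1(V)=o(1)$. So (17) gives
$$\mathbb Eg_1(V^*_{n\wedge\tau_s})\le Ce^{2n/H}(1+n/w^2)\le Ce^{3n/H}H^{1/3}.$$
By (15), the probability that $\tau_s\le n$ and $V^*_{\tau_s}>b+\ell$ is at most $u(b)+ne^{-\ell^2/3}=o(1)$. Markov's inequality gives the second bound of the lemma.

**Late hitting.** We need a second function that grows in expectation to the left of $0$. By (13), (14) and the monotonicity of $h$, for any fixed $\mu>0$,
$$\int e^{\mu(y-z)/w}\,\Pi(z,dy)\ge\exp\big((\mu^2/2-C\mu)/w^2\big)\quad\text{on }[-3w,0].$$
Choose $\mu$ so that the exponent is at least $w^{-2}$. Let $g_2(z)=\Xi(z/w)$, where $\Xi$ is a fixed smooth positive function that equals $e^{\mu y}$ for $y\le1$ and is constant for $y\ge2$.

By (15), the truncation has a negligible effect on $[-3w,0]$, so $\Pi g_2-g_2\ge cw^{-2}$ there. On $[0,b]$, Taylor's formula and (14) give $|\Pi g_2-g_2|\le Cw^{-2}$.

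Together with (18), this shows that for a small constant $c'$ the function $g_1+c'g_2$ gains at least $cw^{-2}$ per step in expectation throughout $[-3w,b]$. It takes values in $[0,C\Phi(b)]$. The exit time from $[-3w,b]$ therefore has mean at most $Cw^2\Phi(b)\le CHe^{4s/3}$.

By (16), (5) and $\lambda<3$, an exit to the left by time $H^2$ has probability $o(1)$. Markov's inequality gives the first bound. ∎

## 5 Regret bounds

We first construct the Gumbel variables from the subtrees that the planner has not entered. We then prove Theorem 2 and the two parts of Theorem 1.

### 5.1 The frontier of the search

Consider a planner with full feedback. Let $\mathcal F$ be generated by its randomness and observations. Fix $t>0$ and let $n\le tH$. Write $v^-$ for the parent of $v$, and put
$$y_v(z)=\gamma^{1-|v|}(z-S_{v^-}).$$
The best path through $v$ has return at most $z$ exactly when $Q_v\le y_v(z)$.

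Let $\partial_i$ be the set of unvisited nodes $v$ such that $v^-$ is visited, $v_1=i$, $|v|\le n$ and $y_v(m)\le w\ell/2$. Let $M_i$ be the best return of a path through $\partial_i$. Given $\mathcal F$, the variables $Q_v$ at these nodes are independent with distribution function $F$. Hence
$$\mathbb P(M_i\le z\mid\mathcal F)=\exp(-e^{-\Gamma_i(z)}),\qquad\Gamma_i(z)=-\log\sum_{v\in\partial_i}\Lambda(y_v(z)).$$
Set $G_i=\Gamma_i(M_i)$, or take a fresh Gumbel variable if $\partial_i$ is empty. The $G_i$ are independent standard Gumbel variables, and they are independent of $\mathcal F$.

If $z\le m+w$, then $y_v(z)\le w\ell$ for all $v\in\partial_i$. So Lemma 4 gives, for fixed $R$ and large $H$,
$$0\le\Gamma_i'(z)\le\theta(1+1/R)\gamma^{-n}\quad\text{whenever }\Gamma_i(z)\ge-R\text{ and }z\le m+w.\tag{19}$$

Let $p_n$ be the probability that the best path starting with $i$ is visited down to depth $n$. We claim that
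$$\mathbb P(Q_i\ne M_i)\le p_n+o(1).\tag{20}$$
Suppose that the first unvisited node $v$ of this path has depth at most $n$, but is not in $\partial_i$. Unless $|Q_i-m|>w$, which has probability $o(1)$, we have $Q_v=y_v(Q_i)\ge w\ell/3$. Then $|v|\ge2$ and $V_{v^-}=Q_v>b_{\ell/8}$. This has probability $o(1)$ by Lemma 5, applied in the subtree of $i$.

Finally, suppose that the budget is at most $2T_s$, with $-\ell/8\le s\le\ell/8-1$. Then (4), (12) and Lemma 5 give
$$p_n\le\mathbb P(\tau_{s+1}\ge n)+2nT_su(b_{s+1})\le C\frac Hne^{4s/3}+o(1).\tag{21}$$

### 5.2 Proof of Theorem 2

Give the planner the first $\lfloor\ell\rfloor$ levels as well. This costs at most $B^\ell$ queries, and it ensures that $\mathcal F_k\subset\mathcal F$ for every fixed $k$ and large $H$.

If $s\to-\infty$, we may enlarge the budget so that $s\ge-\ell/8$, and we take $n=\lceil He^s\rceil$. If all queries have depth $o(H)$, we take $n=o(H)$ beyond every visited depth. In both cases $\gamma^{-n}\to1$ and $p_n\to0$, using (21) in the first case. So $\mathbb P(Q_i\ne M_i)\to0$.

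Fix $i$ and $R$. Let $\Psi$ be $\Gamma_i(\min(Q_i,m+w))$ clipped to $[-R,R]$, with $\Psi=0$ if $\partial_i$ is empty. With probability tending to one, $\Psi$ equals $G_i$ clipped to $[-R,R]$.

Put $L=(1+1/R)\gamma^{-n}$. By (19), given $\mathcal F$, both $\Psi$ and $LY_i-\Psi$ are increasing functions of $Y_i$. Their conditional covariance is therefore nonnegative, and
$$L^2\operatorname{Var}(Y_i\mid\mathcal F)\ge\operatorname{Var}(\Psi\mid\mathcal F)+\operatorname{Var}(LY_i-\Psi\mid\mathcal F).$$
Take expectations, let $H\to\infty$, and then let $R\to\infty$. Since $Y_i$ is bounded in $L^2$,
$$\mathbb E\operatorname{Var}(Y_i\mid\mathcal F)\ge\frac{\pi^2}6+\mathbb E\operatorname{Var}(Y_i-G_i\mid\mathcal F)-o(1).\tag{22}$$
As $\theta^2=2\log B$, this proves the bound on the mean squared error.

Now add $\|\mathbb E[Y_i\mid\mathcal F]-\mathbb E[Y_i\mid\mathcal F_k]\|_2^2$ to both sides of (22). Because $G_i$ is independent of $\mathcal F$, this replaces $\mathcal F$ by $\mathcal F_k$ in both variances. By (11),
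$$\mathbb E\operatorname{Var}(Y_i-G_i\mid\mathcal F_k)\le\epsilon_k+o(1).$$
The first part of (11) then gives
$$\limsup_{H\to\infty}\|Y_i-G_i-\log(c_BZ_i)\|_2\le2\sqrt{\epsilon_k}.$$
Letting $k\to\infty$ proves the decomposition.

The output $\hat\imath$ is $\mathcal F$-measurable, so $\mathbb EG_{\hat\imath}=\mathbb EG$. With (10), this gives
$$\theta r=-\mathbb EY_{\hat\imath}=\mathbb E\log(Z/Z_{\hat\imath})+o(1).$$

For the success probability, replace $\log Z_i$ by $a_i=\mathbb E[\log Z_i\mid\mathcal F_{\lfloor\ell\rfloor}]$, at a cost of $o(1)$ in $L^2$. Given $\mathcal F$, the index $i$ maximises $a_i+G_i$ with probability $e^{a_i}/\sum_je^{a_j}$. The differences $G_i-G_j$ have bounded densities, so the error terms change the maximiser with probability $o(1)$. ∎

### 5.3 The plateau

We prove Theorem 1(a). Theorem 2 gives $\liminf r^*\ge L_B$. This constant is positive because all the $Z_i$ are positive.

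Now run the shallow rule with a fixed depth $k$. As $H,T\to\infty$, each $\hat S_v$ tends to $\Sigma_v$ in probability. The $Z_i$ are almost surely distinct, since they are independent and each has a factor $e^{\theta\xi_i}$ with a density. So the limiting probability that the rule selects $\arg\max_iZ_i$ tends to one as $k\to\infty$. Theorem 2 and $\log Z_i\in L^2$ give $\limsup r^*\le L_B$. ∎

### 5.4 Necessity of $s\to+\infty$

Suppose that $s\le s_0$ along a subsequence. We show that $r^*$ stays away from zero along it.

The variables $Q_i-m$ converge in law to independent variables with positive densities. So the event $\{Q_2=V\le Q_1+1\}$ has probability at least some $c_0>0$. Take $n=\lfloor tH\rfloor$. By (20), and (21) applied with $s_0$, we can fix $t$ and $R$ so large that the event
$$\mathcal E=\{Q_2=V\le Q_1+1,\quad Q_1=M_1\le m+w-1,\quad|G_1|\le R\}$$
has probability at least $c_0/2$ for large $H$.

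Form a second tree by resampling all rewards at and below the nodes of $\partial_1$. It has the same conditional law given $\mathcal F$ as the first, and the planner behaves identically on both.

Given the first tree and $\mathcal F$, the new variable $G_1'$ exceeds $R+\theta(1+1/R)\gamma^{-n}$ with probability at least some $c_1(t,R)>0$. If this happens on $\mathcal E$, then (19) gives $M_1'>M_1+1\ge Q_2$. In that case action 2 is optimal in the first tree, and action 1 is optimal in the second.

The planner therefore chooses a suboptimal action with probability at least $c_0c_1/4$. The differences $Q_i-Q_j$ have bounded densities, so $r\ge y(c_0c_1/4-Cy)$ for every $y>0$. This is positive for small $y$. ∎

### 5.5 Sufficiency of $s\to+\infty$

We may reduce the budget so that $s\le\ell/8$. Fix $t>0$ and put $b=b_{s-1}$. Run the deep search with $D=tH+O(\ell)$ and
$$K=\Big\lceil\frac{H}{1-F(b+2H^{1/4})}\Big\rceil .$$
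By (6) and (12), it uses $T_{s-1}e^{O(H^{1/4})}\le T_s$ queries.

**The scores are accurate.** At depth $k<D$, the score of $v$ is $S_v+\gamma^ke_v$ plus a constant depending only on $k$. Here $e_v$ is a centred Gaussian with variance at most
$$1+\sum_{i=1}^jB^{-i}+HB^{-j}+1\le4.$$
The four terms come from the first action, the word $x$, the $B^j$ disjoint continuations, and the noise.

The variable $e_v$ depends only on the rewards strictly below $v$ and on the noise in the queries that score $v$. It is thus independent of the event that $v$ is visited. As in (4), all candidates have $|e_v|\le H^{1/4}$, except with probability $2DT_se^{-\sqrt H/8}=o(1)$. Likewise, all final estimates satisfy $|\hat S_v-S_v|\le\gamma^D$, except with probability $2T_se^{-H/2}$.

**The optimal path stays in the beam.** By Lemma 5, with probability $1-o(1)$ we have $V_k^*\le b$ for all $k\le D$. Suppose that this holds, that the scores are accurate, and that $x_k^*$ is discarded at depth $k$. Each of the $K$ retained nodes then has $S_v\ge S_{x_k^*}-2\gamma^kH^{1/4}$. The optimality of $x^*$ forces
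$$Q_{v2}\le V_v\le b+2H^{1/4}.$$
Every query made so far uses action 1 at depth $k+1$. So the nodes $v2$ are unvisited, and their values $Q_{v2}$ are conditionally independent with distribution function $F$. By the choice of $K$, all these inequalities hold with probability at most $e^{-H}$. A union bound over $k$ shows that $x_D^*$ reaches step 3 with probability $1-o(1)$.

**The final choice is good.** Put $\hat M_i=\max_{v:\,v_1=i}(\hat S_v+\gamma^DV_v)$, where $v$ ranges over the nodes of step 3. No reward below depth $D$ has been seen. So $\hat Q_i$ is the conditional mean of $\hat M_i$ given the observations. By (1) and (5), the conditional variance is at most $C\gamma^{2D}$.

On the events above, the optimal action $i^*$ satisfies $V\le\hat M_{i^*}+\gamma^D$. We also have $Q_{\hat\imath}\ge\hat M_{\hat\imath}-\gamma^D$ and $\hat Q_{\hat\imath}\ge\hat Q_{i^*}$. Summing over the represented actions, we get
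$$V-Q_{\hat\imath}\le2\gamma^D+\sum_i|\hat M_i-\hat Q_i|.$$
The exceptional events contribute $o(1)$ to the regret, because $\max_iQ_i-\min_iQ_i$ is bounded in $L^2$. Hence $\limsup r^*\le Ce^{-t}$. Letting $t\to\infty$ completes the proof of Theorem 1. ∎

## 6 Discussion

We relate the results to existing planners and indicate their limits.

### 6.1 Planning in MDPs

**Comparison with other algorithms.** The lower bounds apply to GPTS, OLOP, UCT and Thompson sampling with any tuning. Below the threshold, none of them can choose the first action asymptotically better than the shallow rule, which does not even use $\gamma$. On the other hand, the threshold is far below the budgets exponential in $H$ that the GPTS and OLOP rates suggest.

**Depth and width.** Both are needed. Exhaustive lookahead to depth $H^{0.9}$ uses many more queries than the deep search, yet by Theorem 2 it stays on the plateau. Queries of unlimited depth also stay on it when $s\to-\infty$.

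### 6.2 Possible extensions

**Inside the window.** For fixed $s$ we have shown that the regret stays away from zero, but we have not identified its limit.

**Later decisions.** Our root is a fresh draw from the prior. Later states have been selected by the agent, so the theorems do not give the total regret of repeated replanning.

### 6.3 Conclusion and future work

Under the discounted Gaussian Process prior, the value of an action splits into two parts. One can be read from the first few levels of the tree. The other is a Gumbel variable that stays hidden until the planner can follow the optimal path for a positive fraction of the horizon, and we have determined the budget that this requires. The results are asymptotic in $H$, and experiments would be needed to see how visible the plateau is at practical discount factors.
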